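# On the computational hardness of generalized reduced-rank regression at rank two

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian responses, one singular value decomposition solves reduced-rank regression at the minimax rate, whatever the design and the size of the coefficients. For binary and count responses, the fractional posterior reaches the same rate in Hellinger distance, up to a logarithm, with no lower bound on the variances. We show that, under a standard cryptographic assumption, no polynomial-time estimator does so. This holds at rank two for logistic and probit regression, and at rank three for Poisson and negative binomial regression. The model is well specified, and the estimator may return any matrix. Specifically, a polynomial-time estimator within a polylogarithmic factor of the minimax rate would learn noisy parities on $\ell$ bits in time $\exp(O(\sqrt\ell\log^2\ell))$. Under the planted sparse vector conjecture, the gap at rank three is a power of the dimension.

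## 1. Introduction

Reduced-rank regression (RRR) relates $q$ responses to $p$ predictors through a coefficient matrix of small rank $r$ [3, 17]. In the Gaussian case, a truncated singular value decomposition of the least squares fit has total prediction error of order $r(p+q)$. No condition on the design or on the size of the coefficients is needed [9].

Binary and count outcomes call for generalized linear models (GLM). Frequentist theory for generalized RRR is developed in [21, 24, 25]. Mai [22] studied the fractional posterior [2, 7] with a spectral scaled Student prior, and suggested Langevin Monte Carlo for computing it. The Hellinger bound of [22] needs no lower bound on the variance function, and the norm of the true matrix enters only through a logarithm. In this respect generalized RRR behaves like Gaussian RRR.

Polynomial-time guarantees for low-rank exponential family models are different: they depend on a lower bound for the curvature of the likelihood [11, 19, 20]. This raises the question of whether any efficient method can match the guarantee of the fractional posterior. We show that the answer is no, already at rank two, unless learning parity with noise (LPN) is far easier than is believed.

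Take $p=q=d$ and coefficients of polynomial size, and sum the squared Hellinger distances over all responses. A draw from the fractional posterior then has loss $O(d\log d)$. For infinitely many $d$, the worst-case loss of any polynomial-time estimator exceeds the following.

| Hardness assumption | Rank | Lower bound |
|---|---|---|
| LPN is not solvable in time $\exp(O(\ell^\nu))$, $\nu>1/2$ | 2 (binary), 3 (counts) | $d\exp((\log d)^a)$, any $a<2-1/\nu$ |
| LPN is not solvable in time $2^{o(\ell/\log\ell)}$ | 2 (binary), 3 (counts) | $d^{1+1/(\log\log d)^2}$ |
| Planted sparse vector | 3 | $d^{1+a}$, any $a<1/5$ |

The closest earlier lower bounds that we know concern other settings. Those of [29] for sparse regression and of [15] for matrix completion require the output to be sparse or of bounded rank. The gap found in [6] for matrix logistic regression comes from an additional sparsity constraint. The separation of [5] for multitask learning concerns a specially constructed concept class. Here the rank is fixed, the models are the usual ones, and the output is unrestricted.

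The proof has two steps. First, a parity agrees with a low-degree polynomial outside a rare set of inputs. This is the interpolation idea of [4], used for matrix rigidity in [1] and for the hardness of agnostic learning in [13]. It gives a hard regression problem, but a misspecified one.

The second step, which is our main construction, removes the misspecification. We split the observations into groups and assign one response to each group. A second latent factor interpolates the few groups on which the polynomial fails, although the reduction does not know which groups these are. The same factor makes all remaining responses nearly deterministic. The interpolation uses a hash table in the style of a Bloomier filter [10].

Section 2 describes the model and the fractional posterior. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2. Model and method

### 2.1 Notations

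We write $[n]=\{1,\dots,n\}$. For a vector or matrix, $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_F$ is the Frobenius norm. For discrete distributions $P,Q$ and $\alpha\in(0,1)$, put
$$H^2(P,Q)=\sum_y\big(\sqrt{P(y)}-\sqrt{Q(y)}\big)^2,\qquad D_\alpha(P,Q)=\frac1{\alpha-1}\log\sum_yP(y)^\alpha Q(y)^{1-\alpha}.$$
The Kullback–Leibler divergence is $KL$, and the total variation distance is $d_{TV}\le H$. The positive constants $c,C$ depend only on the response model and may change from line to line.

### 2.2 Model

The design $X\in\mathbb R^{n\times p}$ is fixed and observed. The matrix $B_0\in\mathbb R^{p\times q}$ is unknown, and $\eta=XB_0$. The responses are independent, with $Y_{ij}\sim P_{\eta_{ij}}$. We consider the four discrete models of [22].

**Example 1 (Logistic regression).** $P_\eta$ is Bernoulli with mean $e^\eta/(1+e^\eta)$.

**Example 2 (Probit regression).** $P_\eta$ is Bernoulli with mean $\mathbb P(N(0,1)\le\eta)$.

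**Example 3 (Poisson regression).** $P_\eta$ is Poisson with mean $e^\eta$.

**Example 4 (Negative binomial regression).** $P_\eta$ is negative binomial with mean $e^\eta$ and a fixed number $k_0$ of failures.

An estimator is a possibly randomized map from $(X,Y)$ to a matrix $\hat\eta\in\mathbb R^{n\times q}$. The output need not have low rank or be of the form $X\hat B$. Its loss is
$$\mathcal L(\hat\eta,\eta)=\sum_{i=1}^n\sum_{j=1}^qH^2(P_{\hat\eta_{ij}},P_{\eta_{ij}}).$$

**Definition 1.** For $r\in\{2,3\}$, let $\mathcal M_r(d)$ be the set of pairs $(X,B_0)$ such that
$$p=q=d,\quad n\le d^2,\quad X_{ij}\in[-1,1]\cap d^{-8}\mathbb Z,\quad \operatorname{rank}(B_0)\le r,\quad\|B_0\|_\infty\le d^{11}.$$
For $r=3$ we also require every entry of $XB_0$ to be at most $1$. The *accuracy* $\varepsilon_r(d)$ of an estimator is the smallest number such that
$$\mathbb P\big(\mathcal L(\hat\eta,XB_0)\le\varepsilon_r(d)\big)\ge\tfrac34\qquad\text{for all }(X,B_0)\in\mathcal M_r(d).$$

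**Throughout, either $r=2$ and the model is Example 1 or 2, or $r=3$ and the model is any of Examples 1–4.**

The accuracy is at most four times the worst-case expected loss, so our lower bounds also apply to the risk. Polynomial time means time polynomial in the bit length of $(X,Y)$.

### 2.3 Prior distribution and fractional posterior

Let $L_n(B)$ be the likelihood. For $\tau>0$ and $\alpha\in(0,1)$, the spectral scaled Student prior [12] and the fractional posterior are
$$\pi(B)\propto\det(\tau^2I_p+BB^\top)^{-(p+q+2)/2},\qquad \pi_{n,\alpha}(dB)\propto L_n(B)^\alpha\,\pi(dB).$$

## 3. Main results

### 3.1 Assumptions

An LPN sample with secret $s\in\{0,1\}^\ell$ and bias $\beta\in(0,1)$ is a pair $(a,(-1)^{\langle a,s\rangle}e)$. Here $a$ is uniform on $\{0,1\}^\ell$, and $e$ is an independent sign with mean $\beta$. An algorithm *solves LPN* if, for all large $\ell$ and every $s$, it recovers $s$ from independent samples with probability at least $2/3$. Each sample costs one unit of time.

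**Assumption 1 (with exponent $\nu\in(1/2,1)$).** For some constant rational bias $\beta$, no randomized algorithm solves LPN in time $\exp(O(\ell^\nu))$.

The Blum–Kalai–Wasserman algorithm [8] takes time $2^{O(\ell/\log\ell)}$. Hardness with some exponent $\nu>1/2$ is an established assumption in cryptography; see, for example, [27].

The planted sparse vector problem asks for a test between two laws of $x_1,\dots,x_n\in\mathbb R^\ell$. Let $\xi_1,\dots,\xi_n$ be i.i.d. $N(0,I_\ell)$.

- Under the null law, $x_i=\xi_i$.
- Under the planted law, $x_i=(I_\ell-vv^\top)\xi_i+\zeta_iv$. The direction $v$ is uniform on the unit sphere. Each $\zeta_i$ is $0$ with probability $1-\rho$ and is $N(0,1/\rho)$ otherwise. All these variables are independent.

**Assumption 2.** Let $\rho=\ell^{-2/5}$. For every $a\in(0,1/5)$, no polynomial-time test based on $\lfloor\ell^{1+a}\rfloor$ samples has both error probabilities tending to zero.

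The test may read polynomially many bits of each entry. Spectral methods succeed above $n\approx\ell^2\rho^2$, and low-degree polynomial tests provably fail below this threshold, up to logarithmic factors [16, 23]. Assumption 2 is the corresponding conjecture at one value of $\rho$. The lattice method of [28] needs the nonzero $\zeta_i$ to be discrete, which they are not here.

### 3.2 Concentration of the fractional posterior

The following benchmark is a version of Theorem 1 of [22]. We include a proof that covers non-canonical links and counts.

**Proposition 1.** For $d\ge2$, $\tau=d^{-3}$ and every $(X,B_0)\in\mathcal M_r(d)$,
$$\mathbb E\int\mathcal L(XB,XB_0)\,\pi_{n,\alpha}(dB)\le\frac{C\,d\log d}{\min(\alpha,1-\alpha)}.$$

Thus one draw from the fractional posterior has accuracy $O(d\log d)$.

### 3.3 Hardness at fixed rank

Our main theorem is an unconditional reduction.

**Theorem 1.** Let $\ell$ be large enough, and let $k$ be an even integer with $\sqrt\ell\log\ell\le k\le\ell/2$. Put
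$$d=4\sum_{t=0}^k\binom\ell t,\qquad T=\frac{k^2}{\ell}.$$
Suppose that an estimator has accuracy $\varepsilon_r(d)\le d\,e^{T/12}$. Then, for every bias $\beta\ge e^{-T/24}$, any LPN secret of length $\ell$ can be recovered with probability at least $2/3$. The recovery uses one call to the estimator and $d^{O(1)}$ further time.

**Corollary 1.** Every polynomial-time estimator satisfies the following.

1. If $\varepsilon_r(d)\le d(\log d)^{O(1)}$, then LPN with any constant bias can be solved in time $\exp(O(\sqrt\ell\log^2\ell))$.
2. Under Assumption 1, for every $0<a<2-1/\nu$, we have $\varepsilon_r(d)>d\exp((\log d)^a)$ for infinitely many $d$.
3. Unless LPN with any constant bias can be solved in time $2^{o(\ell/\log\ell)}$, we have $\varepsilon_r(d)>d^{1+1/(\log\log d)^2}$ for infinitely many $d$.

**Remark 1.** By Proposition 1, the set $\{B:\mathcal L(XB,XB_0)\le d\log^2d\}$ has expected posterior mass $1-O(1/\log d)$. Under Assumption 1, no polynomial-time algorithm finds a point of this set with probability $3/4$ on all instances. This applies to Langevin Monte Carlo, variational approximations and penalized likelihood. Changing the prior does not help.

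**Remark 2.** The remaining example of [22], gamma regression with the log link, is easy. After subtracting a known constant, $\log Y=XB_0+E$, where $E$ has i.i.d. centered entries with all moments finite. Let $\Pi$ be the projection onto the columns of $X$. The rank-$r$ truncation of $\Pi\log Y$ has squared error at most $8r\|\Pi E\|_{\rm op}^2$, which is $O_{\mathbb P}(r(p+q))$ by [26]. The hardness in Examples 1–4 comes from a feature that the gamma model lacks: $P_\eta$ tends to a point mass in total variation as $\eta\to-\infty$.

### 3.4 A polynomial gap

**Theorem 2.** Under Assumption 2, for every $a<1/5$, every polynomial-time estimator has $\varepsilon_3(d)>d^{1+a}$ for infinitely many $d$.

**Remark 3.** The instances in the proof have $n=d^{1+a'}(1+o(1))$ rows, with $0<a'<1/5$, and the argument applies to any estimator with loss $o(n)$. At this sample size, the loss per observation of the fractional posterior tends to zero uniformly. Under Assumption 2, no polynomial-time estimator is uniformly consistent in this sense. A hidden direction of small variance was used for sparse regression lower bounds in [18].

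## 4. Proofs

Both theorems rest on Lemma 2 of Section 4.4. The reductions sample from explicit distributions on the integers. This can be done within total variation $2^{-d}$ in time $d^{O(1)}$, and we ignore that error.

### 4.1 Proof for Section 3.2

**Proof of Proposition 1.** Let $P_B$ be the law of $Y$ under $B$, and put $R(B)=\log(L_n(B_0)/L_n(B))$. For every $B$,
$$\mathbb E\exp\{-\alpha R(B)+(1-\alpha)D_\alpha(P_B,P_{B_0})\}=1.$$
As in [2, 7], integrate against $\pi$, then apply the Donsker–Varadhan formula and Jensen's inequality. The measure $\pi_{n,\alpha}$ minimizes $\alpha\int R\,d\mu+KL(\mu,\pi)$ over probability measures $\mu$. Hence, for every fixed $\mu$,
$$(1-\alpha)\,\mathbb E\int D_\alpha(P_B,P_{B_0})\,d\pi_{n,\alpha}\le\alpha\int KL(P_{B_0},P_B)\,d\mu+KL(\mu,\pi).\tag{1}$$
The Rényi divergence is additive over independent entries, and $(1-\alpha)D_\alpha\ge\min(\alpha,1-\alpha)H^2$ by [14]. So the left side of (1) is at least $\min(\alpha,1-\alpha)$ times the expected posterior loss.

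Let $\mu_0=\pi(\cdot-B_0)$ and $A=\{B:\|X(B-B_0)\|_F\le1\}$. Since $\|X\|_F^2\le d^3$, Lemma 5 and Markov's inequality give $\mu_0(A^c)\le d^5\tau^2\le1/2$. Take $\mu=\mu_0(\cdot\mid A)$. By Lemma 1(i), the first term on the right of (1) is at most $C$.

Splitting the integral over $A$ and $A^c$ gives $KL(\mu_0,\pi)\ge\frac12KL(\mu,\pi)-\log2$. Since $\|B_0\|_F\le d^{12}$, Lemma 5 then yields $KL(\mu,\pi)\le Cd\log d$. ∎

### 4.2 Proofs for Section 3.3

**Proof of Theorem 1.** Put
$$m=\lfloor e^{T/5}\rfloor,\qquad n=md,\qquad \lambda=\beta/\ell^3,\qquad L=\lceil2\log_2d\rceil.$$
We have $\log^2\ell\le T\le k/2$ and $2^k\le d/4\le2^\ell$. For large $\ell$, it follows that $m\le\sqrt d$, $\lambda\in[d^{-2},1/2]$, $L=O(\ell)$ and $n=e^{O(\ell)}$. All limits below are as $\ell\to\infty$, uniformly in $k$, $\beta$ and the secret $s$.

Draw $n$ LPN samples $(a_i,w_ie_i)$, where $w_i=(-1)^{\langle a_i,s\rangle}$.

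*The features.* Let $\Phi$ be the $n\times(d/4)$ matrix with entries
$$\Phi_{i,S}=(-1)^{\sum_{t\in S}a_{it}},\qquad S\subseteq[\ell],\ |S|\le k.$$
Let $F$ be the polynomial of Lemma 3, and let $u$ be $\lambda$ times its vector of Fourier coefficients. Then $(\Phi u)_i=\lambda F(a_i)\le\lambda w_i$ for all $i$, which is condition (b) of Lemma 2. Each Fourier coefficient is at most $\max|F|$ in absolute value, so $\|u\|_\infty\le3(d/4)^3\le d^3$.

For each $i$, we have $(\Phi u)_i\ne\lambda w_i$ with probability at most $2e^{-T/2}$. By Markov's inequality, condition (a) of Lemma 2 fails with probability at most
$$\frac{2ne^{-T/2}}{d/(16Lm)}=32Lm^2e^{-T/2}\le32Le^{-T/10}\to0.$$

*The responses.* Apply Lemma 4 independently to each label $w_ie_i$, and call the results $y_1,\dots,y_n$. Given $a_1,\dots,a_n$, their joint law is within total variation $Cne^{-c\ell^2}\to0$ of $\bigotimes_iP_{\lambda w_i}$.

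*Denoising.* Condition on the $a_i$ and run the procedure of Lemma 2 on $(\Phi,y)$. With probability at least $3/4-o(1)$, it returns signs $\hat w_i$ such that
$$\frac1n\#\{i:\hat w_i\ne w_i\}\le\frac{C\varepsilon_r(d)}{\lambda^2n}\le\frac{C\ell^6e^{T/6}}{m}\le C\ell^6e^{-T/30}\le\ell^{-2}.\tag{2}$$

*Recovering the secret.* Choose $2\ell$ distinct indices uniformly at random, independently of everything else. On the event (2), they include an index with $\hat w_i\ne w_i$ with probability at most $2/\ell$. Unconditionally, the chosen $a_i$ are i.i.d. uniform, so they fail to span $\mathbb F_2^\ell$ with probability at most $2^\ell2^{-2\ell}$.

Outside these events, $s$ is the only solution of the chosen equations $(-1)^{\langle a_i,s\rangle}=\hat w_i$, and Gaussian elimination finds it. The success probability is at least $3/4-o(1)\ge2/3$. ∎

**Proof of Corollary 1.** We use
$$k\log2\le\log d\le k\log(e\ell/k)+\log4.$$
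With a polynomial-time estimator, the algorithm of Theorem 1 runs in time $\exp(O(\log d))$. A constant bias satisfies $\beta\ge e^{-T/24}$ for large $\ell$. In each case below, $k$ is rounded up to an even integer.

1. Take $k=\sqrt\ell\log\ell$. Then $e^{T/12}$ exceeds every fixed power of $\ell$, hence of $\log d$. Also $\log d=O(\sqrt\ell\log^2\ell)$.

2. Suppose that $\varepsilon_r(d)\le d\exp((\log d)^a)$ for all large $d$. Take $k=\ell^\nu/\log\ell$. Then $\log d=O(\ell^\nu)$ and $T\ge\ell^{2\nu-1}/\log^2\ell$. Since $a\nu<2\nu-1$, we have $(\log d)^a=o(T)$. Theorem 1 now contradicts Assumption 1.

3. Suppose that $\varepsilon_r(d)\le d^{1+1/(\log\log d)^2}$ for all large $d$. Take $k=\ell/(\log\ell)^{3/2}$. Then $\log d=O(k\log\log\ell)=o(\ell/\log\ell)$ and $\log\log d\sim\log\ell$. Since $T\ge k/(\log\ell)^{3/2}$, we have $\log d/(\log\log d)^2=o(T)$, and Theorem 1 applies. ∎

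### 4.3 Proof for Section 3.4

**Proof of Theorem 2.** Suppose that a polynomial-time estimator has $\varepsilon_3(d)\le d^{1+a}$ for all large $d$. Fix a rational $a'$ with $\max(a,0)<a'<1/5$. Given $\ell$, put
$$d=4\ell,\qquad m=\lfloor d^{a'}\rfloor,\qquad n=md,\qquad\lambda=1/2,\qquad L=\lceil2\log_2d\rceil.$$
Fix a rational $c_0>0$ such that both $P_{1/2}$ and $P_{-1/2}$ give mass at least $2c_0$ to the value $0$.

*The test.* Given $x_1,\dots,x_n$, draw independent uniform signs $w_i$ and independent responses $y_i\sim P_{w_i/2}$. Obtain $x_i'$ from $x_i$ by adding $w_i/d$ to its first coordinate. The $i$th row of $\Phi$ is $x_i'/d$, rounded to the grid $d^{-7}\mathbb Z$ and clipped to $[-1,1]$. Run the procedure of Lemma 2 with $r=3$. Declare "planted" if $\#\{i:\hat w_i\ne w_i\}\le c_0n/2$.

*Under the planted law.* We have $|v_1|\ge1/d$ with probability $1-O(\ell^{-1/2})$. Fix such a $v$ and put $u=d^2v/(2v_1)$, so that $\|u\|_2\le d^3$. Whenever $\zeta_i=0$,
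$$\langle x_i'/d,u\rangle=w_i/2.$$
With probability tending to one, no entry is clipped. Rounding changes each inner product by at most $\sqrt\ell\,d^{-7}d^3\le d^{-3}$. By Markov's inequality, the number of nonzero $\zeta_i$ exceeds $d/(16Lm)$ with probability at most
$$16Lm^2\rho=O(d^{2a'-2/5}\log d)\to0.$$
So Lemma 2 applies conditionally on $(x_i,w_i)_{i\le n}$. With probability at least $3/4-o(1)$, the number of sign errors is at most $C\varepsilon_3(d)=o(n)$, and the test declares "planted".

*Under the null law.* By Pinsker's inequality, the law of $(w,x')$ is within total variation $\sqrt n/(2d)$ of the law of $(w,x)$. Up to this error, $\Phi$ is independent of $(w,y)$.

By the choice of $c_0$, we can generate $y_i$ as follows. With probability $2c_0$, independently of $w_i$, the index is *erased* and $y_i=0$. Otherwise $y_i$ is drawn from the remaining part of $P_{w_i/2}$.

Condition on the erased set, on $(\Phi,y)$, and on the randomness of the procedure. The erased signs are then still i.i.d. uniform. The number of errors therefore stochastically dominates a $\mathrm{Bin}(n,c_0)$ variable. By Hoeffding's inequality, the test declares "planted" with probability at most
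$$\sqrt n/(2d)+e^{-c_0^2n/2}=O(d^{-2/5}).$$

*Amplification.* Run the test on $\lceil\log\ell\rceil$ disjoint batches of samples, and declare "planted" if any run does. The runs are independent given $v$, so both error probabilities tend to zero. For any $a''\in(a',1/5)$ and large $\ell$, at most $\ell^{1+a''}$ samples are used. This contradicts Assumption 2. ∎

### 4.4 Lemmas

**Lemma 1.** Examples 1–4 have the following properties.

(i) $KL(P_\eta,P_{\eta'})\le C(\eta-\eta')^2$. This holds for all $\eta,\eta'$ in Examples 1–2, and for $\eta,\eta'\le2$ in Examples 3–4.

(ii) If $|\eta|\le1$ and $\eta\eta'\le0$, then $H^2(P_\eta,P_{\eta'})\ge c\eta^2$.

(iii) $P_\eta(Y\ne0)\le2e^\eta$. In Examples 1–2, also $P_\eta(Y\ne1)\le2e^{-\eta}$.

(iv) The natural parameter $\theta(\eta)$ is increasing and Lipschitz on $[-1,1]$. On that interval, $P_\eta(Y>y)\le Ce^{-cy}$.

**Proof.** (i) The map $\eta'\mapsto KL(P_\eta,P_{\eta'})$ and its derivative vanish at $\eta$. On the stated range, its second derivative is at most $1/4$, $e^2$ and $(e^2+k_0)/4$ in Examples 1, 3 and 4 respectively. In Example 2 the response is a function of a $N(\eta,1)$ variable, so data processing gives the bound $(\eta-\eta')^2/2$.

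(ii) The function $\eta\mapsto P_\eta(0)$ is decreasing, with derivative bounded away from zero on $[-1,1]$. Thus
$$H(P_\eta,P_{\eta'})\ge|P_\eta(0)-P_{\eta'}(0)|\ge|P_\eta(0)-P_0(0)|\ge c|\eta|.$$

(iii) The mean is at most $e^\eta$ in Examples 1, 3 and 4. In Example 2 it is at most $e^{\eta+1/2}$, by Chernoff's bound. The second claim follows by symmetry.

(iv) Both claims follow from the explicit probability mass functions. ∎

The next lemma is the main construction. It turns an estimator for the well-specified low-rank model into a denoiser for a regression that is misspecified on a few unknown observations.

**Lemma 2.** Let $d$ be large enough, let $1\le m\le\sqrt d$ be an integer, and let $\lambda\in[d^{-2},1/2]$. Put $n=md$, $L=\lceil2\log_2d\rceil$ and $\kappa=d^{-3}$. Let $\Phi$ have $n$ rows, at most $d/4$ columns, and entries in $[-1,1]\cap d^{-7}\mathbb Z$. Let $w\in\{\pm1\}^n$. Suppose that for some $u$ with $\|u\|_\infty\le d^3$, the vector $f=\Phi u$ satisfies:

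(a) $|f_i-\lambda w_i|\le\kappa$ for all but at most $d/(16Lm)$ indices $i$;

(b) if $r=2$, then $f_i\le\lambda w_i+\kappa$ for all $i$.

Let $y_i\sim P_{\lambda w_i}$ be independent. There is a randomized polynomial-time procedure that sees only $(\Phi,y,d,m)$, calls the estimator once, and returns $\hat w\in\{\pm1\}^n$ with
$$\mathbb P\Big(\#\{i:\hat w_i\ne w_i\}\le C\varepsilon_r(d)/\lambda^2\Big)\ge\frac34-\frac2d.$$

**Proof.** *Step 1: the procedure.* Identify each row $i$ with a pair $(j(i),o(i))\in[d]\times[m]$, its group and its position in the group. Put $K=\lfloor d/(16Lm)\rfloor\ge1$, and draw independent uniformly random maps $\psi_1,\dots,\psi_L:[d]\to[2K]$.

Let $G$ be the 0–1 matrix with columns indexed by $[L]\times[2K]\times[m]$ whose row $i$ has ones exactly at
$$\big(l,\psi_l(j(i)),o(i)\big),\qquad l\in[L].$$
It has $2KLm\le d/8$ columns. With $z_i=j(i)/d$, define the design by
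$$X_{i\cdot}=\big(\Phi_{i\cdot},\ G_{i\cdot},\ z_i\Phi_{i\cdot},\ z_iG_{i\cdot},\ 1,\ z_i,\ z_i^2\big).$$
This has at most $3d/4+3\le d$ coordinates, and we pad it with zeros to length $d$. All entries lie in $[-1,1]\cap d^{-8}\mathbb Z$.

Define $\tilde Y\in\mathbb R^{n\times d}$ by $\tilde Y_{i,j(i)}=y_i$ and, for $j\ne j(i)$,
$$\tilde Y_{ij}=\begin{cases}\mathbf 1\{j>j(i)\}&\text{if }r=2,\\0&\text{if }r=3.\end{cases}$$
Run the estimator on $(X,\tilde Y)$ and return $\hat w_i=\operatorname{sign}(\hat\eta_{i,j(i)})$, with $\operatorname{sign}(0)=1$.

The remaining steps show that $\tilde Y$ is close in law to a sample from the model. The objects constructed there are used only in the analysis.

*Step 2: interpolating the bad groups.* Call a group *bad* if it contains a row with $|f_i-\lambda w_i|>\kappa$, and *good* otherwise. Put $\delta_j=\mathbf 1\{j\text{ is bad}\}$. By (a), at most $K$ groups are bad.

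Let $\mathcal E$ be the event that every $j\in[d]$ has an index $l_j$ with
$$\psi_{l_j}(j)\ne\psi_{l_j}(j')\qquad\text{for all bad }j'\ne j.$$
For a given $j$, each $l$ fails independently with probability at most $1/2$. Hence $\mathbb P(\mathcal E^c)\le d2^{-L}\le1/d$. Fix the maps $\psi_l$ so that $\mathcal E$ holds, and define
$$u'_{(l,b,o)}=\begin{cases}2L&\text{if no bad }j\text{ has }\psi_l(j)=b,\\ \lambda w_{(j,o)}+2\kappa&\text{if }(l,b)=(l_j,\psi_{l_j}(j))\text{ for a bad }j,\\0&\text{otherwise.}\end{cases}$$
In the second case, $j$ is unique by the definition of $l_j$.

Put $g=Gu'$, so that $|g_i|\le2L^2$. A row of a bad group meets exactly one coordinate of the second kind and none of the first. A row of a good group meets at least one coordinate of the first kind, and every coordinate of $u'$ is at least $-1$. Therefore
$$g_i=\lambda w_i+2\kappa\ \text{ in bad groups},\qquad g_i\ge L+1\ge2\ \text{ in good groups}.\tag{3}$$

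*Step 3: the coefficient matrix.* Put $\iota=r-2\in\{0,1\}$ and
$$t_j=d^4j+\delta_j,\qquad\sigma_{ij}=t_j-d^5z_i=d^4(j-j(i))+\delta_j.$$
Define
$$\eta_{ij}=f_i+(g_i-f_i)\,\sigma_{ij}-\iota\,\sigma_{ij}(\sigma_{ij}-1).\tag{4}$$
Expanding (4) shows that $\eta=XB_0$, where the $j$th column of $B_0$, padded with zeros, is
$$\Big((1-t_j)u,\ \ t_ju',\ \ d^5u,\ \ -d^5u',\ \ -\iota t_j(t_j-1),\ \ \iota d^5(2t_j-1),\ \ -\iota d^{10}\Big).$$
This is a polynomial of degree at most $1+\iota$ in $t_j$, whose vector coefficients do not depend on $j$. So $\operatorname{rank}(B_0)\le2+\iota=r$. Moreover, $\|B_0\|_\infty\le3d^{10}\le d^{11}$.

*Step 4: the entries of $\eta$.* If $j=j(i)$, then $\sigma_{ij}=\delta_j$. So $\eta_{ij}$ equals $f_i$ in a good group and $g_i$ in a bad group. In both cases,
$$|\eta_{i,j(i)}-\lambda w_i|\le2\kappa.\tag{5}$$
For the other entries, $\sigma_{ij}\ge d^4$ if $j>j(i)$, and $\sigma_{ij}\le1-d^4$ if $j<j(i)$.

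Suppose that $r=2$. By (b) and (3), every row has $g_i-f_i\ge\kappa$, $f_i\le1$ and $g_i\ge-1$. For $j>j(i)$, this gives
$$\eta_{ij}=g_i+(g_i-f_i)(\sigma_{ij}-1)\ge-1+\kappa(d^4-1)\ge d-2.$$
For $j<j(i)$, it gives $\eta_{ij}\le1-\kappa(d^4-1)\le2-d$.

Suppose that $r=3$ and $j\ne j(i)$. Then $|\sigma_{ij}|\ge1$ and $\sigma_{ij}(\sigma_{ij}-1)\ge(d^4-1)|\sigma_{ij}|$. Since $|f_i|\le d^4/4$ and $|g_i|\le2L^2$,
$$\eta_{ij}\le-\big(d^4/2-2L^2-1\big)|\sigma_{ij}|\le-d.$$
Together with (5), this shows that all entries of $\eta$ are at most $1$ when $r=3$. In both cases, $(X,B_0)\in\mathcal M_r(d)$.

*Step 5: conclusion.* Let $Y$ follow the model with parameters $(X,B_0)$. By Step 4 and Lemma 1(iii), the entries of $Y$ with $j\ne j(i)$ all equal those of $\tilde Y$, except with probability at most $2nd\,e^{2-d}$. By (5) and Lemma 1(i), the Kullback–Leibler divergence between the laws of the remaining entries is at most $Cn\kappa^2\le Cd^{-4}$. By Pinsker's inequality, the laws of $Y$ and $\tilde Y$ are within total variation $1/d$ for large $d$.

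Including the event $\mathcal E^c$, the estimator run on $(X,\tilde Y)$ therefore satisfies $\mathcal L(\hat\eta,\eta)\le\varepsilon_r(d)$ with probability at least $3/4-2/d$.

Since $\lambda\ge4\kappa$, (5) shows that $\eta_{i,j(i)}$ has sign $w_i$ and absolute value in $[\lambda/2,1]$. By Lemma 1(ii), each index with $\hat w_i\ne w_i$ contributes at least $c\lambda^2/4$ to the loss. The claim follows. ∎

The next lemma is the interpolation of [4], with a correction that makes the error one-sided. One-sidedness is what allows rank two.

**Lemma 3.** Let $k$ be even with $2\le k\le\ell/2$, and put $\Lambda=\sum_{t\le k}\binom\ell t$. For each $s\in\{0,1\}^\ell$ there is a real polynomial $F$ of degree at most $k$ such that, on $\{0,1\}^\ell$,
$$|F(a)|\le3\Lambda^3\qquad\text{and}\qquad F(a)\le(-1)^{\langle a,s\rangle}.$$
For uniform $a$, the second inequality is an equality with probability at least $1-2e^{-k^2/(2\ell)}$.

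**Proof.** Let $\omega$ be the number of ones in $s$, and let $Z=\sum_ta_ts_t$, the sum being taken in $\mathbb Z$. Put $z_0=\lfloor\omega/2\rfloor-k/2+1$ and $x=Z-z_0$. With $\binom xt=x(x-1)\cdots(x-t+1)/t!$, define
$$F(a)=(-1)^{z_0}\sum_{t=0}^{k-1}(-2)^t\binom xt-2\Lambda^2\binom xk.$$

We have $-\ell/2\le x\le\ell$. For $x<0$, $|\binom xt|=\binom{|x|+t-1}{t}$. So $|\binom xt|\le\binom\ell t$ for all $t\le k$. Since $2^k\le\Lambda$, the sum is at most $\Lambda^2$ in absolute value, and $|F|\le3\Lambda^3$.

If $0\le x\le k-1$, then $\binom xk=0$. The binomial theorem then gives $F(a)=(-1)^{z_0+x}=(-1)^Z$. For every other integer $x$ we have $\binom xk\ge1$, because $k$ is even. In that case $F(a)\le-\Lambda^2\le-1$.

The second case forces $|Z-\omega/2|\ge k/2$. Since $Z\sim\mathrm{Bin}(\omega,1/2)$ and $\omega\le\ell$, Hoeffding's inequality bounds its probability by $2e^{-k^2/(2\ell)}$. ∎

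**Lemma 4.** Let $\ell$ be large enough, $\beta\in(0,1)$ and $\lambda=\beta/\ell^3$. Let $e$ be a random sign with mean $\beta$. There is an explicit randomized map that, for both $w\in\{\pm1\}$, sends $we$ to a variable whose law is within total variation $Ce^{-c\ell^2}$ of $P_{\lambda w}$.

**Proof.** Let $\bar P_\pm$ be $P_{\pm\lambda}$ conditioned on $\{Y\le\ell^2\}$. By Lemma 1(iv), $d_{TV}(\bar P_\pm,P_{\pm\lambda})\le Ce^{-c\ell^2}$.

Put $\Delta=\theta(\lambda)-\theta(-\lambda)\in[0,C\lambda]$. On the common support,
$$\frac{\bar P_+(y)}{\bar P_-(y)}=\frac{e^{\Delta y}}{\sum_{y'}e^{\Delta y'}\bar P_-(y')}.$$
The numerator and the denominator both lie in $[1,e^{\Delta\ell^2}]$. So the logarithm of the ratio is at most $C\lambda\ell^2\le\beta$ in absolute value. It follows that $|\bar P_+-\bar P_-|\le\beta(\bar P_++\bar P_-)$ pointwise, and hence
$$Q_\pm=\frac{\bar P_++\bar P_-}2\pm\frac{\bar P_+-\bar P_-}{2\beta}$$
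are probability distributions. On input $we$, draw from $Q_{we}$. Averaging over $e$ gives exactly $\bar P_w$. ∎

**Lemma 5 (Lemmas 1 and 2 of [12]).** The prior satisfies $\int\|B\|_F^2\,\pi(dB)\le pq\tau^2$. If $B_0$ has rank $r_0$, then
$$KL\big(\pi(\cdot-B_0),\pi\big)\le2r_0(p+q+2)\log\Big(1+\frac{\|B_0\|_F}{\tau\sqrt{2r_0}}\Big),$$
where the right side is $0$ if $r_0=0$.

## 5. Closing Discussion

For Hellinger estimation in generalized RRR, a lower bound on the variances can be dropped at a logarithmic statistical cost. Our results show that dropping it has a much larger computational cost, at rank two for binary responses and at rank three for counts. Under the stated assumptions, any polynomial-time guarantee for sampling the fractional posterior must restrict the design or the signal.

The lower bounds are conditional, and they concern worst-case designs with linear predictors of polynomial size. They do not address, for instance, Gaussian designs with moderate coefficients.

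Three questions remain open here. The first is whether rank one is tractable. The second is whether LPN yields a gap of a fixed power of $d$, which we obtained only from Assumption 2. The third is the exact polynomial-time rate at fixed rank: our best lower bound is $d^{6/5-o(1)}$, while a model that ignores the rank has $d^2$ parameters.
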